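# Minimax Customization in Multi-Objective Bandits when Both Arms and Hidden Preferences Change

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-aware multi-objective bandits, $N$ users share $K$ arms with $D$-dimensional rewards, and each user rates her outcome through a hidden preference vector. Existing guarantees assume that arms and preferences are both stationary. We remove both assumptions and determine the minimax regret up to logarithmic factors. Let $\kappa=K/N$. For adversarial arms and preferences of total drift $V$, the regret per user over $T$ rounds is

$$\sqrt{\kappa T}+\sqrt{DT}+\min\big\{(\kappa DVT)^{1/3},\ \sqrt{\kappa DT}\big\},$$

capped at $\min\{T,\sqrt{KT}\}$. If the arms are i.i.d., the third term disappears for arbitrary preferences. Thus the costs of learning arms and learning preferences add when either side is stationary, and multiply when both change quickly. The upper bounds are attained in polynomial time, using synchronized exploration and an estimator that hides each user's pull among the pulls of the others.

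## 1 Introduction

Cao, Shi and Shroff (2025) introduced the preference-aware multi-objective multi-armed bandit (PAMO-MAB). A hotel guest, for example, scores price, location and comfort, and also gives an overall rating that weights these scores by her hidden preference. The objective scores describe the hotel, so one guest's stay should help every other guest, whatever her taste.

Current theory does not quantify this benefit. The hidden-preference bounds of Cao, Shi and Shroff (2025, 2026) contain a term $N\sqrt{KT}$. Up to logarithms, a separate copy of Exp3 for each user (Auer et al. 2002) achieves this without reading any objective score. Those bounds also require stationarity, although hotels and travelers both change. Two questions follow.

*(1) Can other users' scores help a user whose preference is never observed and may differ in every round?*

*(2) What is the exact cost of change on each side?*

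We answer both. The table gives the minimax regret per user up to logarithms. Every entry is capped at $\min\{T,\sqrt{KT}\}$.

| Feedback | Arms | Preferences | Regret per user |
|---|---|---|---|
| Scores and preference | arbitrary | arbitrary | $\sqrt{(1+\kappa)T}$ |
| Scores and rating | arbitrary | fixed mean | $\sqrt{(\kappa+D)T}$ |
| Scores and rating | i.i.d. | arbitrary | $\sqrt{(\kappa+D)T}$ |
| Scores and rating | arbitrary | drift $V$ | $\Phi(V)$ in (1) |
| Scores and rating | arbitrary | arbitrary | $\sqrt{(1+\kappa)DT}$ |
| Rating only, $T\ge KN$ | arbitrary | arbitrary | $\sqrt{KT}$ |

The contributions are the following.

- **Customization without statistical assumptions.** With $N\ge K$ users, regret $\tilde O(\sqrt{DT})$ per user is attainable for every sequence of rewards and hidden preferences. This is the rate of adversarial linear bandits in which all reward vectors are known in advance.
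- **A tight phase diagram.** Matching bounds in $N,K,D,T,V$ reveal a cube-root phase between the additive and multiplicative regimes. In ordinary bandits, by contrast, drift does not affect the minimax rate against a fixed arm.
- **An unbiased estimator with an unknown design.** Linear-bandit estimators need the second-moment matrix of the sampled features. Here that matrix is unknown and may never repeat. We construct a conditional version that the learner knows exactly.

Related work is discussed in Appendix A.

## 2 Problem Formulation

There are $N\ge1$ users, $K\ge2$ arms and $D\ge2$ objectives. User $n$ has a fixed nonempty menu $\mathcal A^n\subseteq[K]$. In round $t\in[T]$, arm $i$ has a reward vector $r_{i,t}$ and user $n$ has a preference $c_t^n$. The learner chooses $a_t^n\in\mathcal A^n$ for all users. It then observes each $r_{a_t^n,t}$ and each *rating* $g_t^n=(c_t^n)^\top r_{a_t^n,t}$.

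**Assumption 1 (Boundedness).** $r_{i,t}\in[0,1]^D$, $c_t^n\ge0$ and $\|c_t^n\|_1\le1$.

**Assumption 2 (Oblivious environment).** The $2T$ tables $r_t=(r_{i,t})_i$ and $c_t=(c_t^n)_n$ are independent. Their laws are arbitrary and fixed in advance.

Point masses are allowed, so all deterministic sequences are covered. The regret is

$$R(T)=\sum_{n=1}^N\max_{i\in\mathcal A^n}\mathbb E\sum_{t=1}^T(c_t^n)^\top\big(r_{i,t}-r_{a_t^n,t}\big).$$

For stationary laws, this is the expected regret of Cao, Shi and Shroff (2025) with fixed menus.

**Definition 1 (Drift).** Let $\bar c_t^n=\mathbb E c_t^n$. An environment has drift at most $V\in[0,\infty]$ if

$$\frac{\sqrt D}{N}\sum_{n}\sum_{t<T}\|\bar c_{t+1}^n-\bar c_t^n\|_2\le V.$$

The factor $\sqrt D$ bounds $\|r_{i,t}\|_2$ and puts $V$ on the scale of the ratings. The definition does not restrict the arms.

Let $R^*(V)$ be the minimax regret over all menus and all environments of drift at most $V$, with $V$ known. Put $\kappa=K/N$ and

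$$\Phi(V)=\sqrt{\kappa T}+\sqrt{DT}+\min\{(\kappa DVT)^{1/3},\sqrt{\kappa DT}\},\qquad \Psi(V)=\min\{T,\sqrt{KT},\Phi(V)\}.\tag{1}$$

We write $J=\lceil\log_2 2T\rceil$ and $\Lambda=\log_2(2N)\ln K$. The pseudoinverse of $G$ is $G^+$.

## 3 A Lower Bound

**Theorem 1.** There is a universal $c>0$ such that, for all $N,K,D,T,V$,

$$R^*(V)\ge \frac{c\,N\Psi(V)}{\sqrt{\ln 2K}}.$$

For $V=0$, the bound holds already for i.i.d. reward tables.

In the main construction, all reward vectors are redrawn at random every $b$ rounds. Each user's preference leans slightly towards the current vector of one hidden arm. Scores alone say nothing about which arm this is. A stranger's score helps only through its correlation with the user's own rating, and it carries about $1/D$ of the information in a direct pull. Choosing $b$ to exhaust the drift budget gives the cube root. The proof is in Appendix B.

## 4 General Case with Hidden Preference

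### 4.1 Unique Challenges

**An unknown design.** Suppose a user draws $a\sim p$. The usual estimate of her preference is $(\sum_ip_ir_ir_i^\top)^{+}r_ag$. It requires the vectors of arms that nobody pulled. Plugging in the observed vectors creates a bias, and past rounds say nothing about adversarial arms.

**Simultaneous local and global exploration.** A rating informs us about the current preference, and a score informs us about the current arm. Both must be collected before either changes. A rare exploratory pull therefore extends to other arms only if other users explore those arms at about the same time.

**Amplified drift.** Pooling rounds reduces variance, but least squares can amplify the drift at individual arms. The best arm may be one of them.

### 4.2 Our Algorithm

The algorithm keeps a distribution $p^n$ for each user and updates it after each block of $b$ rounds. The last block may be shorter.

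#### Key design I: Synchronized exploration

**Lemma 1.** Given distributions $p^1,\dots,p^N$ on $[K]$, one can compute distributions $q^n\le2p^n$ and numbers $\theta_n>0$ such that the loads $\lambda_i=\sum_mq_i^m$ satisfy

$$\lambda_i\ge\theta_n\ \text{ whenever }q_i^n>0,\qquad\sum_n\frac1{\theta_n}\le4K\log_2(2N).$$

The vectors $2p^n-q^n$ are again distributions. Applying the lemma $J$ times to the successive remainders gives

$$p^n=\sum_{j=1}^J2^{-j}q^{n,j}+2^{-J}q^{n,0},\tag{2}$$

where every family $(q^{n,j})_n$ with $j\ge1$ has the load property. We draw one *mode* $j$ with these weights, and all users sample from that mode throughout the block. Each user still has marginal $p^n$.

#### Key design II: Masking

**Lemma 2.** Let users draw $a^m\sim q^m$ independently. Let $Z_i$ count the pulls of arm $i$, and let $\lambda_i=\mathbb EZ_i$. Fix a user $n$. From the pulls and fresh coins, the learner can produce $\hat a\in\{a^n,\varnothing\}$ and $\pi\in\mathbb R_+^K$ such that

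$$\Pr(\hat a=i\mid\pi)=\pi_i,\qquad \mathbb E\pi_i=\frac{q_i^n}{2},\qquad \pi_i\le\frac{2q_i^nZ_i}{\lambda_i}\ \text{ if }q_i^n>0.$$

The learner writes user $n$'s pull over the pull of a random other user and forgets which entry it changed. The vector $\pi$ is the resulting posterior of her pull. It is known exactly, and it is supported on arms whose reward vectors were observed.

#### Key design III: Peeled least squares

Fix a user and a block $I$, and drop the index $n$. Mask each round independently to obtain $(\hat a_t,\pi_t)$. A *point* is a pair $\omega=(t,i)$ with mass $\pi_\omega=\pi_{t,i}>0$. Write $r_\omega=r_{i,t}$. For a set $\Omega$ of points, let

$$G=\sum_{\omega\in\Omega}\pi_\omega r_\omega r_\omega^\top,\qquad z=\sum_{t:\,(t,\hat a_t)\in\Omega}g_t\,r_{\hat a_t,t}.$$

Let $G_t$ and $G_{\le k}$ be the parts of $G$ from round $t$ and from rounds up to $k$. Call $\omega\in\Omega$ *steady* if

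$$\max_k\|G_{\le k}G^+r_\omega\|_2^2\le2J^2D.$$

**Lemma 3.** The steady points carry at least half of the mass of $\Omega$.

Start with all points and repeat the following $J$ times. Give each steady point the prediction and leverage

$$f_\omega=r_\omega^\top G^+z,\qquad \tau_\omega=r_\omega^\top G^+r_\omega.\tag{3}$$

Then remove the steady points and recompute $G$ and $z$. Points left at the end get $f_\omega=1$ and $\tau_\omega=0$.

For each arm $i$ in the menu, sum over its points to define

$$s_i=\sum_t\pi_{t,i},\qquad h_i=\sum_t\pi_{t,i}\tau_{t,i},\qquad L_i=\frac2{p_i}\sum_t\pi_{t,i}(1-f_{t,i}),$$

$$m_i=\frac{2s_i}{p_i},\qquad v_i=\frac{4s_i(s_i+3h_i)}{p_i^2}.$$

Here $L_i$ estimates the arm's loss in the block, and $v_i$ controls its second moment. With $\operatorname{clip}$ denoting projection onto $[-1/\eta,1/\eta]$, the optimistic loss is

$$\hat\ell_i=\mathbf 1\{\eta v_i\le m_i\}\,\big(\operatorname{clip}(L_i)-\eta v_i\big).\tag{4}$$

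> **Algorithm 1 (Sync-Exp).** Parameters: $b\le\min\{D,T\}$ and $\eta>0$. Start with $p^n$ uniform on $\mathcal A^n$. For each block:
>
> 1. Compute (2) and draw one mode $j$.
> 2. In each round, draw $a_t^n\sim q^{n,j}$ independently for all users and observe the feedback.
> 3. For each user, mask the rounds, run peeled least squares and compute (4).
> 4. Multiply each $p_i^n$ by $\exp(-\eta\hat\ell_i^n)$ and normalize.

The algorithm uses polynomially many arithmetic operations.

### 4.3 Theoretical Results

In the next two lemmas, expectations are conditional on the history before block $I$. Let $\ell_i=\sum_{t\in I}(1-\bar c_t^\top\mathbb Er_{i,t})$ be the true loss of arm $i$, and let

$$\delta=3J\sqrt D\sum_{k,\,k+1\in I}\|\bar c_{k+1}-\bar c_k\|_2.$$

**Lemma 4.** For each user there are a $\sigma$-field $\mathcal G$ and variables $y_i$, with $m_i,v_i,y_i$ all $\mathcal G$-measurable, such that:

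- (a) $0\le y_i\le m_i$, $\ \mathbb Ey_i\le\ell_i$, and $\sum_ip_i(\ell_i-\mathbb Ey_i)\le|I|/T$;
- (b) $|\mathbb E[L_i\mid\mathcal G]-y_i|\le\delta m_i$;
- (c) $\operatorname{Var}(L_i\mid\mathcal G)\le v_i-m_i^2$.

**Lemma 5.** Let $\xi_i^n=\min\{\eta v_i^n,m_i^n\}$. Then

$$\sum_n\mathbb E\langle p^n,\xi^n\rangle\le64\eta J^2D\,(bN+2K\Lambda)+N|I|/T.$$

**Theorem 2.** Let $W=1280J^2DT(N+2K\Lambda/b)$ and $\eta=\sqrt{N\ln K/W}$. In every environment of drift at most $V$, Algorithm 1 satisfies

$$R(T)\le72JN\sqrt{DT\Big(1+\frac{2\Lambda\kappa}{b}\Big)\ln K}+11N+60J(b-1)NV.$$

For $b=1$ the last term is zero, even if $V=\infty$.

The proofs are in Appendix C.

**Corollary 1.** $R^*(V)=\tilde\Theta(N\Psi(V))$ for all $N,K,D,T,V$.

*Proof.* The lower bound is Theorem 1. Separate copies of Exp3 give $\tilde O(N\min\{T,\sqrt{KT}\})$, which suffices if $D>T$.

Otherwise, $b=1$ gives $\tilde O(\sqrt{DT}+\sqrt{\kappa DT})$ per user. For finite $V$, let $b_*=(\kappa DT/V^2)^{1/3}$, which is infinite when $V=0$, and take $b=\min\{D,\lceil b_*\rceil\}$. Then

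$$(b-1)V\le(\kappa DVT)^{1/3},\qquad\sqrt{\kappa DT/b}\le\sqrt{\kappa T}+(\kappa DVT)^{1/3}.$$

The best of these three choices attains $\tilde O(N\Psi(V))$. ∎

**Remark 1.** Take $\kappa=D\le N$ and $T\ge D^2$. The rate per user is $\sqrt{DT}$ for $V\le\sqrt{T/D}$. It is $D\sqrt T$ for $V\ge D\sqrt T$, and $(D^2VT)^{1/3}$ in between.

**Remark 2.** With $b=1$, menus may change in every round, and each user may compete with a finite class $\Pi$ of feasible arm sequences. Keep weights on $\Pi$, let $p^n$ be the induced arm distribution, and charge each sequence the loss (4) of its arm. Lemmas 4 and 5 are unchanged. After retuning $\eta$, the regret per user is $\tilde O(\sqrt{(1+\kappa)DT\ln|\Pi|})$.

## 5 Special Cases and Other Feedback

Corollary 1 gives the additive rate when preferences have a fixed mean. Stationarity of the arms alone is also enough.

**Theorem 3.** If $r_1,\dots,r_T$ are i.i.d. and preferences are arbitrary, the minimax regret is $\tilde\Theta(N\Psi(0))$. In particular, it is $\tilde O(\sqrt{KNT}+N\sqrt{DT})$.

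Here we run Algorithm 1 without peeling, so (3) is applied once to all points. The rounds in a block are exchangeable, which makes the regression unbiased for the block's average preference.

The last two results show the effect of more and of less feedback. Both allow arbitrary arms and preferences.

**Proposition 1 (Provided preference).** If $c_t^n$ is revealed after round $t$, the minimax regret is $\tilde\Theta(N\min\{T,\sqrt{(1+\kappa)T}\})$.

**Proposition 2 (Rating only).** If reward vectors are not observed and $T\ge KN$, the minimax regret is $\Omega(N\sqrt{KT})$, already for $D=2$.

So in a changing environment, objective scores are necessary for collaboration to improve the long-horizon rate. The proofs are in Appendix D.

## 6 Conclusion

We determined, up to logarithms, the minimax regret of customization with hidden preferences, from the stationary case to the fully adversarial one. The tuning uses a known bound on $V$, and the rates with $b>1$ use fixed menus. Whether these two requirements can be removed remains open.

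## Appendix A: Related Work

**Hidden preferences and post-action observations.** The model and the distinction between local and global exploration are due to Cao, Shi and Shroff (2025). Their 2026 paper adds conversational queries in a stationary setting. Wang et al. (2023) study stochastic contexts revealed after the action. Esposito et al. (2023) compare stochastic and adversarial action-to-state and state-to-loss maps for one learner with delayed feedback.

**Adversarial bandits with shared feedback.** Cooperative bandits (Cesa-Bianchi et al. 2019) and cross-learning (Balseiro et al. 2019) assume that a shared observation reveals the recipient's loss. Proposition 1 uses their importance-weighting argument. With hidden preferences that loss is not revealed. Adversarial linear bandits (Dani et al. 2007; Bubeck et al. 2012) allow a hidden, changing parameter, but assume known features.

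**Borrowed tools.** Lemma 2 adapts the size-bias coupling (see Goldstein and Rinott 1996) and defensive mixtures (Hesterberg 1995). Lemma 3 uses Rademacher–Menshov chaining. Variance bonuses of the kind in (4) appear in Auer et al. (2002) and Bartlett et al. (2008). Euclidean path length is standard for dynamic regret in linear bandits (Cheung et al. 2019). Zhao and Zhang (2021) point out that least squares can amplify drift.

## Appendix B: Proof of Theorem 1

All menus are $[K]$. We use the testing argument of Auer et al. (2002). Suppose a user has a hidden arm $i^*$, uniform on $[K]$. Let $P_i$ be the law of the transcript given $i^*=i$, and let $P_0$ be a reference law. If

$$\frac1K\sum_i\mathrm{KL}(P_0\|P_i)\le\frac1{32},\tag{5}$$

then by Pinsker's inequality she pulls $i^*$ in an expected fraction at most $1/K+1/8\le5/8$ of the rounds.

**Step-1 (Learning the arms).** Give every user the preference $e_1$. Let the first reward coordinates be independent Bernoulli variables, with mean $(1+\varepsilon)/2$ for a common arm $i^*$ and $1/2$ for the others. Set the remaining coordinates to zero. Under $P_0$ all means are $1/2$.

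At most $\min\{N,K\}$ arms are seen per round. Lemma 8 gives $\sum_i\mathrm{KL}(P_0\|P_i)\le\varepsilon^2T\min\{N,K\}$. Taking $\varepsilon^2=\min\{1/4,\max(\kappa,1)/(32T)\}$ yields (5), so

$$R(T)\ge\tfrac3{16}\varepsilon NT=\Omega\big(N\min\{T,\sqrt{\max(\kappa,1)T}\}\big).\tag{6}$$

Let $d=\lfloor D/2\rfloor$. Since $\Phi(V)\le3\sqrt{D\max(\kappa,1)T}$, (6) proves the theorem when $d<32\ln K$. From now on assume $d\ge32\ln K$.

**Step-2 (The main instance).** Fix $b\in[T]$ and $\varepsilon\le1/2$. Split time into epochs of length $b$. In each epoch, give each arm a fresh uniform vector $u_i\in\{\pm1\}^d$. Index $2d$ objectives by $(k,\sigma)\in[d]\times\{\pm1\}$ and set

$$r_{i,t}(k,\sigma)=\frac{1+\sigma u_i(k)}2.$$

A remaining objective, if any, is zero.

Each user has an independent uniform hidden arm $i_n^*$. Independently in each round, her preference is the basis vector $(k,\sigma)$ with probability $(1+\varepsilon\sigma u_{i_n^*}(k))/(2d)$. When she pulls $a$, the sign $Y=2g-1$ has mean $\varepsilon\langle u_a,u_{i_n^*}\rangle/d$.

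Every realization of the hidden arms and sign vectors is an admissible environment. At an epoch boundary, each of the $2d$ coordinates of $\bar c_t^n$ moves by at most $\varepsilon/d$. Since $D\le3d$, the drift is at most

$$3\varepsilon(\lceil T/b\rceil-1).\tag{7}$$

The sub-Gaussian maximal inequality gives

$$\mathbb E\max\Big\{0,\max_{i\ne i_n^*}\frac{\langle u_i,u_{i_n^*}\rangle}{d}\Big\}\le\sqrt{\frac{2\ln K}{d}}\le\frac14.$$

Hence, if (5) holds for user $n$, her average regret against $i_n^*$ is at least $\frac\varepsilon2T(\frac38-\frac14)=\varepsilon T/16$.

**Step-3 (Information per epoch).** Fix $n$. Condition on the learner's seed and on the other users' hidden arms. At the start of each epoch, add the vectors of those hidden arms to the transcript. Call an arm *opened* if its vector appears in the epoch's transcript. At most $M=\min\{K,2Nb\}$ arms are opened.

Under $P_0$, user $n$ follows an extra uniform vector that is redrawn in each epoch and never shown. Fix an epoch and the transcript before it. Let $Q$ be the law of the epoch when her ratings are fair coins. For $w\in\{\pm1\}^d$, put

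$$\Gamma(w)=\prod_t\Big(1+\varepsilon Y_t\frac{\langle u_{a_t^n},w\rangle}d\Big),$$

where $t$ ranges over the epoch. Let $\bar\Gamma$ be the average of $\Gamma(w)$ over $w$.

Under $Q$, unopened vectors remain uniform given the transcript. Relative to $Q$, the density of $P_0$ is therefore $\bar\Gamma$. The density of $P_i$ is $\Gamma(u_i)$ if $i$ is opened, and $\bar\Gamma$ otherwise.

Generate $Q$ from independent uniform vectors $w_0,\dots,w_M$, assigning $w_j$ to the $j$-th opened arm and leaving $w_0$ unused. The function $\phi(x,y)=x\ln(x/y)-x+y$ is nonnegative, convex in $x$, and zero when $x=y$. So the epoch's contribution to $\sum_i\mathrm{KL}(P_0\|P_i)$ is

$$\mathbb E_Q\sum_{i\text{ opened}}\phi(\bar\Gamma,\Gamma(u_i))\le\sum_{j=1}^M\mathbb E_Q\,\phi(\bar\Gamma,\Gamma(w_j))\le\sum_{j=1}^M\mathbb E_Q\,\phi(\Gamma(w_0),\Gamma(w_j)).$$

The last step is Jensen's inequality over $w_0$.

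Given $w_0,\dots,w_M$, the $j$-th term is the divergence between the processes in which her ratings follow $w_0$ and $w_j$. By the chain rule and Lemma 8, it is at most

$$\tfrac43\varepsilon^2\,\mathbb E\sum_t\langle u_{a_t^n},w_0-w_j\rangle^2/d^2.$$

This expectation is under the $w_0$-process, which is the same for every $j$.

Let $\chi=\max_{j\ne j'}\langle w_j,w_{j'}\rangle^2/d^2$. The vector $u_{a_t^n}$ is one of $w_1,\dots,w_M$, so

$$\sum_{j=1}^M\langle u_{a_t^n},w_0-w_j\rangle^2/d^2\le4(1+M\chi).$$

For $j\ne j'$ we have $\mathbb E\exp(\langle w_j,w_{j'}\rangle^2/(4d))\le\sqrt2$. Jensen's inequality then gives $\mathbb E\chi\le8\ln(2K)/d$. Summing over epochs,

$$\sum_i\mathrm{KL}(P_0\|P_i)\le\tfrac{16}3\varepsilon^2T\big(1+8M\ln(2K)/d\big).$$

Now $K/M\ge\frac12\max(1,\kappa/b)$ and $d\ge D/3$. Thus there is a universal $c_0>0$ such that (5) holds whenever

$$\varepsilon^2T\le c_0\min\{K,\ D\max(1,\kappa/b)\}/\ln(2K).\tag{8}$$

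**Step-4 (Choosing the parameters).** We have $\Psi(V)\le\psi_1+\psi_2+\psi_3$, where

$$\psi_1=\min\{T,\sqrt{\kappa T}\},\qquad\psi_2=\min\{T,\sqrt{KT},\sqrt{DT}\},$$

$$\psi_3=\min\{T,\sqrt{KT},(\kappa DVT)^{1/3},\sqrt{\kappa DT}\}.$$

Equation (6) covers $\psi_1$. Let $\gamma=\min\{1/3,\sqrt{c_0/(2\ln2K)}\}$.

For $\psi_2$, take $b=T$ and $\varepsilon=\gamma\psi_2/T$. The rewards are constant, the drift is zero, and (8) holds.

For $\psi_3$ with $V>0$, take $\varepsilon=\gamma\psi_3/T$ and $b=\min\{T,1+\lfloor\psi_3/V\rfloor\}$. By (7), the drift is zero if $b=T$, and at most $\psi_3/b\le V$ otherwise. Also

$$b\psi_3^2\le\psi_3^2+\psi_3^3/V\le2\kappa DT,\qquad\psi_3^2\le KT,$$

so (8) holds.

In each case, Step-2 shows that some realization has regret at least $\gamma N\psi/16$, where $\psi$ is $\psi_2$ or $\psi_3$. Taking the largest of the three bounds proves the theorem. ∎

## Appendix C: Analyses for Section 4

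### C.1 Proof of Lemma 1

Let $U$ be the set of unprocessed users, and let $\theta=|U|/(4K)$. Starting from $U$ and all arms, repeat either deletion while possible:

- Delete an arm whose total $p$-mass from the remaining users is below $\theta$.
- Delete a user whose mass on the remaining arms is below $1/2$.

Each deleted user lost more than $1/2$ of her mass to arms deleted while she was present. Each arm deletion removes less than $\theta$ in total from the users then present. So fewer than $2K\theta=|U|/2$ users are deleted.

For each survivor, set $\theta_n=\theta$ and let $q^n$ be $p^n$ conditioned on the surviving arms. On those arms $p^n\le q^n\le2p^n$, so their loads are at least $\theta$. Then restart with the deleted users and all arms. There are at most $\log_2(2N)$ passes, and each adds at most $4K$ to $\sum_n1/\theta_n$. ∎

### C.2 Proof of Lemma 2

Write $q=q^n$ and $\lambda_i^-=\lambda_i-q_i$. Call $i$ *crowded* if $0<q_i\le\lambda_i^-$. Let $P$ be the product law of the list $(a^m)_{m\ne n}$. Define a *view* as follows.

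- With probability $1/2$, set $\hat a=\varnothing$. The view is the list.
- Otherwise set $\hat a=a^n=i$. If $i$ is not crowded, the view is the symbol $i$. If $i$ is crowded, choose $m\ne n$ with probability $q_i^m/\lambda_i^-$. The view is then the list with entry $m$ replaced by $i$.

Put $\pi_i=\Pr(\hat a=i\mid\text{view})$. The first two claims follow from the tower property.

If the view is the symbol $i$, then $\pi=e_i$, $Z_i\ge1$ and $\lambda_i<2q_i$. So the third claim holds.

If the view is a list $x$, let $Z_i(x)$ count its entries equal to $i$. We have $\Pr(\text{view}=x,\hat a=\varnothing)=P(x)/2$. For crowded $i$,

$$\Pr(\text{view}=x,\hat a=i)=\frac{q_i}2\sum_{m:\,x^m=i}\frac{q_i^m}{\lambda_i^-}\prod_{m'\ne m,n}q^{m'}_{x^{m'}}=\frac{P(x)}2\beta_i,\qquad\beta_i=\frac{q_iZ_i(x)}{\lambda_i^-}.$$

Set $\beta_i=0$ for the other arms. Then $\pi_i=\beta_i/(1+\sum_k\beta_k)\le\beta_i$, which the learner can compute. The third claim follows because $Z_i(x)\le Z_i$, and $\lambda_i^-\ge\lambda_i/2$ for crowded $i$. ∎

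### C.3 Proof of Lemma 3

The block has dyadic partitions at no more than $J$ scales. Every prefix is a disjoint union of at most $J$ dyadic intervals $S$. Writing $G_S=\sum_{t\in S}G_t$, Cauchy–Schwarz gives

$$\max_k\|G_{\le k}G^+r_\omega\|_2^2\le J\sum_S\|G_SG^+r_\omega\|_2^2.$$

Since $G_S\preceq G$, the matrix $G_S^{1/2}G^+G_S^{1/2}$ has norm at most one. Hence

$$\sum_{\omega\in\Omega}\pi_\omega\|G_SG^+r_\omega\|_2^2=\operatorname{tr}(G_SG^+G_S)\le\operatorname{tr}G_S.$$

At each scale these traces sum to $\operatorname{tr}G\le D\sum_\omega\pi_\omega$. The mass-weighted average of the maximum is therefore at most $J^2D$. Markov's inequality finishes the proof. ∎

### C.4 Proof of Lemma 4

Given the mode, the pairs $(\hat a_t,\pi_t)$ are i.i.d. and independent of the block's rewards and preferences. By (2) and Lemma 2,

$$\mathbb E\pi_{t,i}=p_i/2,\qquad\mathbb Em_i=|I|.\tag{9}$$

Let $\mathcal G$ be generated by the mode and $(\pi_t,r_t)_{t\in I}$. All peeling sets are $\mathcal G$-measurable, and so are $m_i$ and $v_i$. Define

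$$y_i=\frac2{p_i}\sum_t\pi_{t,i}(1-\bar c_t^\top r_{i,t}),$$

summing only over the points that were declared steady.

**Step-1 (Mean).** Clearly $0\le y_i\le m_i$. By (9), the same sum over all points has mean $\ell_i$. By Lemma 3, the omitted points have total mass at most $2^{-J}|I|\le|I|/(2T)$. This proves (a).

**Step-2 (Bias).** Given $\mathcal G$, the pairs $(\hat a_t,c_t)$ are independent across rounds. Moreover, $\hat a_t=i$ with probability $\pi_{t,i}$, independently of $c_t$. Since $g_t\in[0,1]$, every peeling set and every $\mathcal G$-measurable vector $x$ satisfy

$$\mathbb E[z\mid\mathcal G]=\sum_tG_t\bar c_t,\qquad\operatorname{Var}(x^\top z\mid\mathcal G)\le x^\top Gx.\tag{10}$$

Let $e$ be the last round of the block and $\Delta_k=\bar c_{k+1}-\bar c_k$. Summation by parts gives $\sum_tG_t\bar c_t=G\bar c_e-\sum_{k<e}G_{\le k}\Delta_k$, with $k$ ranging over the block. The vector $r_\omega$ of a point $\omega=(t,i)$ in the set lies in the range of $G$. If $\omega$ is steady, then

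$$\mathbb E[f_\omega\mid\mathcal G]-\bar c_t^\top r_\omega=r_\omega^\top(\bar c_e-\bar c_t)-\sum_{k<e}(G_{\le k}G^+r_\omega)^\top\Delta_k.$$

The absolute value is at most $(1+\sqrt2J)\sqrt D\sum_k\|\Delta_k\|_2\le\delta$. This proves (b).

**Step-3 (Variance).** Taking $x=G^+r_\omega$ in (10) gives $\operatorname{Var}(f_\omega\mid\mathcal G)\le\tau_\omega$. By Cauchy–Schwarz,

$$\operatorname{Var}(L_i\mid\mathcal G)\le\frac4{p_i^2}\Big(\sum_t\pi_{t,i}\sqrt{\tau_{t,i}}\Big)^2\le\frac{4s_ih_i}{p_i^2}.$$

Since $v_i-m_i^2=12s_ih_i/p_i^2$, this proves (c). ∎

### C.5 Proof of Lemma 5

We have $\sum_is_i\le|I|\le b\le D$. At each peeling stage, $\sum_\omega\pi_\omega r_\omega^\top G^+r_\omega=\operatorname{rank}G\le D$. Hence $\sum_ih_i\le JD$.

Mode $0$ has probability at most $1/(2T)$, and $\langle p,\xi\rangle\le\langle p,m\rangle\le2|I|$. It contributes at most $|I|/T$ per user.

Now condition on a mode $j\ge1$, with its loads $\lambda_i$ and thresholds $\theta_n$. Let $Z_i$ count all pulls of arm $i$ in the block, and let

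$$X_n=\max\{Z_i/\lambda_i:\ q_i^{n,j}>0\}.$$

Since $p_i\ge2^{-j}q_i^{n,j}$, Lemma 2 gives $s_i/p_i\le2^{j+1}X_n$. Therefore

$$\langle p,v\rangle=\sum_i\frac{s_i}{p_i}\cdot4(s_i+3h_i)\le2^j\cdot32JD\,X_n.$$

Each $Z_i$ is a sum of independent Bernoulli variables with mean at most $b\lambda_i$. For the arms in the maximum, $\theta_n/\lambda_i\le1$. Using $e^x-1\le2x$ on $[0,1]$, we get $\mathbb E\exp(\theta_nZ_i/\lambda_i)\le e^{2b\theta_n}$. Jensen's inequality gives $\mathbb EX_n\le2b+\ln K/\theta_n$.

By Lemma 1, $\sum_n\mathbb EX_n\le2bN+4K\Lambda$. Finally use $\xi\le\eta v$, multiply by the mode probability $2^{-j}$, and sum over $j=1,\dots,J$. ∎

### C.6 Proof of Theorem 2

**Step-1 (Clipping).** Fix a user, a block and an arm, and drop the indices. If $\eta v\le m$, then $v\ge m^2$ implies $\eta m\le1$ and $\eta^2v\le1$. So $|\eta\hat\ell|\le2$ always.

Let $L^\circ=L-\mathbb E[L\mid\mathcal G]+y$, and define $\hat\ell^\circ$ by (4) with $L^\circ$ in place of $L$. By Lemma 4, $L^\circ$ has conditional mean $y$ and conditional second moment at most $v$. Also $|\hat\ell-\hat\ell^\circ|\le\delta m$.

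When $\eta v\le m$, use $|\operatorname{clip}(x)-x|\le\eta x^2$. When $\eta v>m$, use $\hat\ell^\circ=0$ and $0\le y\le m$. In both cases,

$$y-2\xi\le\mathbb E[\hat\ell^\circ\mid\mathcal G]\le y,\qquad\eta\,\mathbb E[(\hat\ell^\circ)^2\mid\mathcal G]\le4\xi.$$

Both estimates are bounded by $2/\eta$ in absolute value, so $\eta\hat\ell^2\le\eta(\hat\ell^\circ)^2+4\delta m$.

**Step-2 (One user).** Her expected loss in the block is $\langle p,\ell\rangle$. For any arm $i$ in her menu, Step-1, Lemma 4(a) and (9) give

$$\langle p,\ell\rangle-\ell_i\le\mathbb E\big[\langle p,\hat\ell\rangle-\hat\ell_i\big]+2\mathbb E\langle p,\xi\rangle+2\delta b+|I|/T,$$

$$2\eta\,\mathbb E\langle p,\hat\ell^2\rangle\le8\mathbb E\langle p,\xi\rangle+8\delta b.$$

By Lemma 6, her regret is at most

$$\frac{\ln K}\eta+10\sum_{\text{blocks}}\big(\mathbb E\langle p,\xi\rangle+\delta b\big)+1.$$

**Step-3 (All users).** There are at most $2T/b$ blocks. The sum of $\delta$ over users and blocks is zero if $b=1$, and at most $3JNV$ otherwise. By Lemma 5,

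$$R(T)\le\frac{N\ln K}\eta+\eta W+11N+60J(b-1)NV.$$

Substituting $\eta$ proves the theorem. ∎

## Appendix D: Analyses for Section 5

### D.1 Proof of Theorem 3

The lower bound is the case $V=0$ of Theorem 1. For the upper bound, we show that Lemma 4 holds with $\delta=0$ for the unpeeled estimator.

Let $k=|I|$ and $\bar c=k^{-1}\sum_{t\in I}\bar c_t$. Let $\mathcal G$ be generated by the mode and the *unordered* collection $\{(\pi_t,r_t)\}_{t\in I}$. The matrix $G$ and the variables $m_i,v_i$ are $\mathcal G$-measurable. So is

$$y_i=\frac2{p_i}\sum_t\pi_{t,i}(1-\bar c^\top r_{i,t})\in[0,m_i].$$

Since $\mathbb Er_{i,t}$ does not depend on $t$, (9) gives $\mathbb Ey_i=\ell_i$. This is (a).

Label the collection and its points in a $\mathcal G$-measurable order, with matrices $G_{(1)},\dots,G_{(k)}$. The pairs are i.i.d. given the mode. So, given $\mathcal G$, they are assigned to rounds by a uniform permutation $\sigma$. Equation (10) holds given $(\mathcal G,\sigma)$, and hence

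$$\mathbb E[z\mid\mathcal G]=\mathbb E_\sigma\sum_tG_{(\sigma(t))}\bar c_t=G\bar c.$$

Thus $\mathbb E[f_\omega\mid\mathcal G]=\bar c^\top r_\omega$, which gives (b) with $\delta=0$.

For a $\mathcal G$-measurable $x$, let $\alpha(s,t)=x^\top G_{(s)}\bar c_t$. By Cauchy–Schwarz,

$$\alpha(s,t)^2\le(x^\top G_{(s)}x)(\bar c_t^\top G_{(s)}\bar c_t)\le x^\top G_{(s)}x.$$

By Lemma 7, the variance of $\sum_t\alpha(\sigma(t),t)$ is at most $2x^\top Gx$. It is zero if $k=1$. With (10), the law of total variance gives $\operatorname{Var}(x^\top z\mid\mathcal G)\le3x^\top Gx$. Step-3 of Appendix C.4 now gives $\operatorname{Var}(L_i\mid\mathcal G)\le12s_ih_i/p_i^2$, which is (c).

Appendices C.5 and C.6 apply unchanged. So Theorem 2 holds without its drift term. If $D\le T$, take the better of $b=D$ and separate copies of Exp3. If $D>T$, use Exp3. ∎

### D.2 Proof of Proposition 1

The lower bound is (6), where the preferences are known.

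For the upper bound, let users draw independently from exponential weights. Put $\lambda_i=\sum_np_i^n$. Arm $i$ is observed with probability

$$o_i=1-\prod_n(1-p_i^n)\ge\frac{\lambda_i}{1+\lambda_i}.$$

The estimate $\hat\ell_i^n=\mathbf 1\{i\text{ observed}\}\,(1-(c_t^n)^\top r_{i,t})/o_i$ is nonnegative and unbiased. Moreover,

$$\sum_n\mathbb E\langle p^n,(\hat\ell^n)^2\rangle\le\sum_{i:\lambda_i>0}\frac{\lambda_i}{o_i}\le K+N.$$

Lemma 6 with the best $\eta$ gives $R(T)\le\sqrt{2N(K+N)T\ln K}$. ∎

### D.3 Proof of Proposition 2

Use the instance of Appendix B, Step-2, with $d=b=1$ and $\varepsilon^2=K/(96T)$. Set any further objectives to zero. The signs $u_i$ are fresh in every round, so each pull other than $i_n^*$ costs $\varepsilon/2$ in expectation.

Fix $n$ and condition on the other hidden arms and the learner's seed. Under $P_0$, her ratings are fair coins. Fix a round and its past. Let $a$ be her pull, and let $\mathbf Y$ be the other users' ratings. The law of $\mathbf Y$ is the same under $P_0$ and $P_i$. Under $P_i$, her sign has conditional mean $\varepsilon\,\mathbb E[u_au_i\mid\mathbf Y]$.

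The products $u_au_i$ for $i\ne a$ are independent uniform signs. Write $\mathsf I$ for mutual information. By Pinsker's inequality and this independence,

$$\sum_{i\ne a}\mathbb E\big[\mathbb E[u_au_i\mid\mathbf Y]^2\big]\le2\sum_{i\ne a}\mathsf I(u_au_i;\mathbf Y)\le2\,\mathsf I(u;\mathbf Y)\le2N\varepsilon^2.$$

The last step holds because, given $u$, the ratings are independent and each has divergence at most $\varepsilon^2$ from a fair coin.

By Lemma 8 and $T\ge KN$,

$$\sum_i\mathrm{KL}(P_0\|P_i)\le\varepsilon^2T(1+2N\varepsilon^2)\le K/32.$$

So (5) holds for every user, and some realization has $R(T)\ge\frac3{16}\varepsilon NT=\Omega(N\sqrt{KT})$. ∎

## Appendix E: Supplemental Lemmas

**Lemma 6 (Exponential weights).** Run exponential weights with rate $\eta$ from the uniform distribution on at most $K$ arms. If $|\eta\hat\ell_i|\le2$ at every update, then for every arm $i$,

$$\sum\big(\langle p,\hat\ell\rangle-\hat\ell_i\big)\le\frac{\ln K}\eta+2\eta\sum\langle p,\hat\ell^2\rangle,$$

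where the sums run over updates. If instead all $\hat\ell_i\ge0$, the inequality holds with $\eta/2$ in place of $2\eta$.

This is the potential argument of Auer et al. (2002). It uses $e^{-x}\le1-x+2x^2$ for $|x|\le2$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

**Lemma 7 (Hoeffding 1951).** Let $\sigma$ be a uniform permutation of $[k]$ with $k\ge2$, and let $\alpha$ be a real $k\times k$ array. Let $\tilde\alpha$ be $\alpha$ after centering its rows and columns. Then

$$\operatorname{Var}\sum_t\alpha(\sigma(t),t)=\frac1{k-1}\sum_{s,t}\tilde\alpha(s,t)^2\le\frac1{k-1}\sum_{s,t}\alpha(s,t)^2.$$

**Lemma 8 (Divergence of signs).** Let $\mathrm{kl}(x,x')$ be the divergence between $\pm1$ variables with means $x,x'\in[-\frac12,\frac12]$. The $\chi^2$ bound gives

$$\mathrm{kl}(x,x')\le\frac{(x-x')^2}{1-x'^2}\le\frac43(x-x')^2.$$

Also $\mathrm{kl}(0,x)=-\frac12\ln(1-x^2)\le x^2$.
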